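# Asymptotic Bayes risk for Gaussian mixture in a pre-training setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are often used in two stages: they are summarized in a pre-trained model, which is later fine-tuned on labeled data. We compute what this loses compared with learning from both datasets together. For a mixture of two Gaussians in dimension $D$, with sample sizes proportional to $D$, we obtain the exact limiting Bayes risk over all two-stage procedures whose model has $o(D^2)$ bits. There is no restriction on computation. The risk stops improving once the model has much more than $D$ bits, and for all parameter values it stays strictly above the semi-supervised Bayes risk of Lelarge and Miolane. Below the BBP transition such a model is worth nothing, although its training data are useful. Closing the gap takes a model as large as the dataset. The proof rests on a general inequality, which says that the Onsager term of the replica formula is information that cannot be compressed.

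## 1 Introduction

There are two ways to learn from unlabeled data. A semi-supervised learner holds the labeled and unlabeled points at the same time. A two-stage learner first turns the unlabeled points into a model, and then works only with this model and the labeled points. The second approach is attractive because the unlabeled data can be discarded. It presumes that their useful content fits in a model much smaller than they are.

We test this presumption on the Gaussian mixture for which Lelarge and Miolane [15] computed the value of unlabeled data. The model looks favorable to pre-training, since the unknown parameter has only $D$ coordinates and a linear classifier is optimal. We allow the pre-trained model to be any string of $M$ bits, and both stages to be arbitrary. This covers learned features, network weights, sketches and distilled datasets.

We find three regimes. When $M$ is of order $D$, the risk decreases along an explicit curve. It is then constant on the whole range $D\ll M\ll D^2$. It falls to the semi-supervised Bayes risk only at the scale $D^2$, which is the size of the dataset. The loss is especially large near the BBP transition, the regime that [15] identifies as most favorable to semi-supervised learning.

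Our contributions are the following.

**Bayes risk:** we compute the limiting risk of the best two-stage learner at every model size $M=o(D^2)$, on both sides of the transition.

**Incompressible information:** we prove an inequality, valid for arbitrary bounded priors, that bounds the information retained by any summary of a noisy low-rank matrix. We show that it is sharp for our model and for mixtures with any fixed number of classes.

Section 2 states the results and Section 3 discusses related work. Section 4 gives a heuristic derivation and Section 5 the proof. We conclude in Section 6. Section 7 proves the lemmas and treats general mixtures.

## 2 Model and main results

Let $U$ be uniform on $\mathbb S^{D-1}$. The data points are $Y_j=V_jU+\sigma Z_j$, where the labels $V_j$ are uniform on $\{-1,1\}$, $Z_j\sim\mathcal N(0,\mathrm{Id}_D)$, and all these variables are independent. There are $N$ unlabeled points, which form the rows of
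$$Y=VU^{\mathsf T}+\sigma Z\in\mathbb R^{N\times D},$$
and a set $\mathcal L$ of $n$ further points given with their labels. We let $D\to\infty$ with $N/D\to\alpha>0$ and $n/D\to\beta>0$, and we put $\gamma=\beta/\sigma^2$.

A two-stage learner of size $M$ consists of a model $W=W(Y)\in\{0,1\}^M$ and a classifier $\hat v$. Both are arbitrary measurable functions. The Bayes risk on a new point is
$$R_D^*(M)=\inf_{W,\hat v}\ \mathbb P\big(\hat v(W,\mathcal L,Y_{\rm new})\ne V_{\rm new}\big).$$
Randomness shared by the two stages does not change the infimum, since it can be fixed to its best value.

Norms are Euclidean or Frobenius, and information is measured in nats. The letters $Z',Z''$ denote independent standard Gaussian noises. For $Z_0\sim\mathcal N(0,1)$, let
$$h(x)=\mathbb E\tanh(x+\sqrt xZ_0),\qquad \mathsf i_v(x)=x-\mathbb E\log\cosh(x+\sqrt xZ_0).$$
Then $\mathsf i_v'=(1-h)/2$, and $h$ is strictly increasing and concave [8, Lemma 6.1]. With $\Phi$ the standard Gaussian distribution function, define
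$$q(\Gamma)=\frac{\Gamma}{1+\Gamma},\qquad \varphi(\Gamma)=\frac{\alpha}{\sigma^2}\,h\Big(\frac{q(\Gamma)}{\sigma^2}\Big),\qquad \mathcal R(q)=1-\Phi\Big(\frac{\sqrt q}{\sigma}\Big).$$
For $s\ge0$, let $\Gamma_s$ be the largest solution of
$$\Gamma=s+\varphi(\Gamma).\tag{1}$$
The function $\varphi$ is bounded, strictly increasing and strictly concave, with $\varphi(0)=0$ and $\varphi'(0)=\alpha/\sigma^4$. Hence $s\mapsto\Gamma_s$ is continuous and strictly increasing.

**Supervised case.** The labeled points have the sufficient statistic $\sqrt{n/\sigma^2}\,U+Z''$. Used alone, they give the limiting risk $\mathcal R(q(\gamma))$.

**Semi-supervised case.** With both datasets at hand, the Bayes risk tends to $\mathcal R(q(\Gamma_\gamma))$. This is Theorem 1 of [15], with sample ratio $\alpha+\beta$ and labeled fraction $\beta/(\alpha+\beta)$.

**Unsupervised case.** From $Y$ alone one can find a direction whose squared correlation with $U$ tends to $q(\Gamma_0)$. We have $\Gamma_0>0$ exactly when $\alpha>\sigma^4$, which is the BBP transition [2].

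**Main result.**

> **Theorem 1.** Let $\alpha,\beta,\sigma>0$.
>
> (a) If $M=o(D^2)$ and $M/D\to r\in[0,\infty]$, then
> $$R^*_D(M)\longrightarrow \mathcal R\Big(4^{-r}\,q(\gamma)+(1-4^{-r})\,q(\gamma+\Gamma_0)\Big).$$
> In particular, the limit is $\mathcal R(q(\gamma+\Gamma_0))$ whenever $D\ll M\ll D^2$.
>
> (b) If $M/D^2\to\infty$, then $R_D^*(M)\to\mathcal R(q(\Gamma_\gamma))$.

Thus the best model of subquadratic size is worth $\sigma^2\Gamma_0D$ labeled points. The unlabeled data themselves are always worth strictly more, because
$$\Gamma_\gamma=\gamma+\varphi(\Gamma_\gamma)>\gamma+\varphi(\Gamma_0)=\gamma+\Gamma_0 .$$
When $\alpha\le\sigma^4$, no such model improves on supervised learning at all.

The loss can be counted in labels. To match a semi-supervised learner that has $\beta D$ labels, a two-stage learner needs $\beta'D$ labels, where $\beta'=\sigma^2(\Gamma_\gamma-\Gamma_0)$. Using $h(x)=x-x^2+O(x^3)$ in (1), we get as $\beta\to0$
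$$\beta'\sim\frac{\beta}{1-\varphi'(\Gamma_0)}\quad(\alpha\ne\sigma^4),\qquad\qquad \beta'\sim\sigma^2\sqrt{\frac{\beta}{1+\sigma^2}}\quad(\alpha=\sigma^4).$$
At the transition, the ratio $\beta'/\beta$ is unbounded.

Theorem 1 comes from an exact computation of the information that a model can retain.

> **Theorem 2.** If $D\ll M\ll D^2$, then
> $$\frac1D\sup_W I(U;W)\longrightarrow\frac12\log(1+\Gamma_0),$$
> where the supremum is over all randomized functions $W$ of $Y$ with $I(Y;W)\le M$.

For comparison, let $x_0=q(\Gamma_0)/\sigma^2$. The formula of [15, 17] gives
$$\frac1DI(U;Y)\longrightarrow\frac12\log(1+\Gamma_0)+\alpha\Big[\mathsf i_v(x_0)+(\sigma^{-2}-x_0)\,\mathsf i_v'(x_0)-\mathsf i_v(\sigma^{-2})\Big].$$
The bracket is positive because $\mathsf i_v$ is strictly concave. A subquadratic model loses all of it.

**General mixtures.** Now let $Y=VU^{\mathsf T}+\sigma Z$ with $V\in\mathbb R^{N\times k}$ and $U=X/\sqrt D\in\mathbb R^{D\times k}$, where $k$ is fixed. The matrices $X$ and $V$ are independent, and each has i.i.d. rows drawn from a finitely supported law. If the rows of $V$ are standard basis vectors, this is a mixture of $k$ Gaussians. The classes may be unbalanced and the centers may be sparse.

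The second stage observes $G=\sqrt{\gamma D}\,U+Z''$, which amounts to $\gamma\sigma^2D$ labeled points per class. To break symmetries between classes, both stages also receive a vanishing amount of side information,
$$T=\sqrt{\tau/D}\,(X,V)+Z',\qquad\tau=o(D).$$
For a $k\times k$ matrix $S\succeq0$, let $\mathsf{mmse}(S)$ be the minimal mean squared error for estimating a row $X_1$ from $S^{1/2}X_1+Z'$.

> **Theorem 3.** For almost every $(\alpha,\sigma)$ the following holds. If $D\ll M\ll D^2$, there is a sequence $\tau=o(D)$ such that, for every $\gamma\ge0$,
> $$\inf_W\ \mathbb E\big\|U-\mathbb E[U\mid W,T,G]\big\|^2=\mathbb E\,\mathsf{mmse}\Big(\gamma\,\mathrm{Id}_k+\frac{\bar v^{\mathsf T}\bar v}{\sigma^2D}\Big)+o(1).$$
> Here $W$ ranges over $M$-bit functions of $(Y,T)$, and $\bar v=\mathbb E[V\mid Y,T]$. The infimum is attained, up to $o(1)$, by the list $\xi$ of the rounded posterior marginals of the rows of $X$ and $V$. Moreover, $\sup_WI(U,V;W,T\mid\xi)=o(D)$.

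The matrix $\bar v$ does not depend on $G$. So the signal-to-noise ratios of the two datasets simply add, as in Theorem 1. The right-hand side is also a lower bound for learners that do not receive $T$.

## 3 Related work

The limiting mutual information of the unsupervised model was established in [17]; see [5, 20] for finite rank. The semi-supervised Bayes risk was computed in [15] and extended to several tasks in [18]. Message passing for this problem is studied in [13], and minimax rates in [23]. In these works the learner has access to both datasets.

Precise analyses of pre-training include [19], on representation size and linear probing, and [24], on two-stage M-estimators. They concern specified families of procedures. We are not aware of an earlier computation of the best risk over all procedures of a given size in this high-dimensional regime.

Lower bounds under communication or memory constraints appear in [3, 7, 9, 27]. The closest to ours are those of Dagan and Shamir [7] and Dudeja and Hsu [9], where the required resources can far exceed the dimension of the parameter. These results determine orders of magnitude. We need a sharp constant, for an encoder that may already hold enough data to estimate $U$ well. That accurate learning can require memorizing the data was shown for other tasks in [4]. Theorem 2 solves an instance of the information bottleneck problem [25].

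Several of our tools are borrowed. The decomposition in Section 4 is that of Thouless, Anderson and Palmer [22]; see [12] for its role in inference. Subag [21] and Chen, Panchenko and Subag [6] isolate the Onsager correction in spin glasses using many nearly orthogonal replicas. We use such replicas to bound an information. The code for finite $r$ is that of Wyner and Ziv [26], and Section 7.3 uses the Aizenman–Sims–Starr scheme [1].

## 4 Heuristic derivation of the main result

Suppose that the sign symmetry is broken, and let $\bar u,\bar v$ be the posterior means given the unlabeled data. Write $q_u=\|\bar u\|^2$, $q_v=\|\bar v\|^2/N$, $\delta U=U-\bar u$ and $\delta V=V-\bar v$. The log-likelihood is proportional to
$$V^{\mathsf T}YU=\bar v^{\mathsf T}Y\bar u+\langle Y^{\mathsf T}\bar v,\delta U\rangle+\langle Y\bar u,\delta V\rangle+\delta V^{\mathsf T}Y\,\delta U .$$
The last three terms correspond to the three terms of the replica formula,
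$$I(U,V;Y)\simeq\frac D2\log(1+\Gamma_0)+N\,\mathsf i_v(q_u/\sigma^2)+\frac N{2\sigma^2}(1-q_u)(1-q_v).$$

The two linear terms are described by $N+D$ numbers, so a small model can store them. They act on $U$ as a Gaussian channel of strength $\Gamma_0$. The bilinear term gives the last contribution, known as the Onsager term. It is spread over all $ND$ entries of $Y$, so a model with $o(D^2)$ bits should retain almost none of it.

When labels arrive, a semi-supervised learner improves $\bar u$. It then returns to the unlabeled points to improve $\bar v$, which improves $\bar u$ again. This feedback produces the equation $\Gamma=\gamma+\varphi(\Gamma)$, and it runs through the bilinear term. Without that term, the learner can only combine two Gaussian channels, which gives $\gamma+\Gamma_0$.

## 5 Proof of the main result

### 5.1 The Onsager term cannot be compressed

The following inequality makes no assumption on the prior other than boundedness. Matrices are read as vectors inside $\mathrm{Cov}$.

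> **Proposition 1.** Let $U\in\mathbb R^{D\times k}$, $V\in\mathbb R^{N\times k}$ and $T$ have any joint law with $\|U\|\le K$ and $\|V\|\le K\sqrt N$. Let $Y=VU^{\mathsf T}+\sigma Z$, with $Z$ independent of $(U,V,T)$. Let $\bar u,\bar v$ be the posterior means given $(Y,T)$, and set
> $$\Omega=\frac1{2\sigma^2}\,\mathbb E\operatorname{tr}\big[(V^{\mathsf T}V-\bar v^{\mathsf T}\bar v)(U^{\mathsf T}U-\bar u^{\mathsf T}\bar u)\big],\qquad c=\mathbb E\|\mathrm{Cov}(V,U\mid Y,T)\|^2 .$$
> If $W$ is independent of $(U,V)$ given $(Y,T)$, and $I(Y;W\mid T)\le M$, then
> $$I(U,V;W,T)\le I(U,V;Y,T)-\Omega+C\sqrt{(1+c)(M+N)},$$
> where $C$ depends only on $k,K,\sigma$.

The idea is to draw many samples from the posterior. Given $W$, each sample reveals at most $I(U,V;Y\mid W,T)$ about $Y$. Together they reveal about $\Omega$ per sample. The model is paid for only once.

*Proof.* Let $J=I(U,V;Y\mid W,T)=I(U,V;Y,T)-I(U,V;W,T)$. Write $\delta U=U-\bar u$, $\delta V=V-\bar v$ and $\Delta=\delta V\,\delta U^{\mathsf T}$.

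*Step 1: an exact cancellation.* The posterior means are smooth functions of $Y$ with bounded derivatives. Gaussian integration by parts gives
$$\mathbb E[Z_{ji}\Delta_{ji}]=-\sigma\,\mathbb E\Big[\Big\langle\frac{\partial\bar v_j}{\partial Y_{ji}},\delta U_i\Big\rangle+\Big\langle\delta V_j,\frac{\partial\bar u_i}{\partial Y_{ji}}\Big\rangle\Big].$$
The derivatives are functions of $(Y,T)$, while $\delta U$ and $\delta V$ are centered given $(Y,T)$. The right-hand side therefore vanishes, and
$$\mathbb E\langle Y,\Delta\rangle=\mathbb E\langle VU^{\mathsf T},\Delta\rangle.\tag2$$

*Step 2: replicas.* Let $L\ge2$, and let $\mathcal S=(U^a,V^a)_{a\le L}$ be conditionally independent samples from the posterior given $(Y,T,W)$. This is also the posterior given $(Y,T)$. Denote their averages by $U^\bullet,V^\bullet$ and put
$$A=\sum_{a}(V^a-V^\bullet)(U^a-U^\bullet)^{\mathsf T}=\Big(1-\frac1L\Big)\sum_a\Delta^a-\frac1L\sum_{a\ne b}\delta V^a(\delta U^b)^{\mathsf T}.$$
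The first expression shows that $A$ is a function of $\mathcal S$ alone. The second shows that $\mathbb E[A\mid Y,T]=(L-1)\mathbb E[\Delta\mid Y,T]$.

In the last sum, the term $(a,b)$ is orthogonal in $L^2$ to every $\Delta^{a'}$ and to every other term except $(b,a)$. Also, $\mathbb E\langle\Delta^1,\Delta^2\rangle=\mathbb E\|\mathbb E[\Delta\mid Y,T]\|^2\le kc$. With (2), we obtain
$$\mathbb E\langle Y,A\rangle=(L-1)\,\mathbb E\langle VU^{\mathsf T},\Delta\rangle,\qquad \mathbb E\|A\|^2\le L\,\mathbb E\|\Delta\|^2+kcL^2+CN.\tag3$$

*Step 3: the information in the replicas.* Let $Q$ be the law of $\sigma Z$. The Donsker–Varadhan inequality, with test function $\langle\cdot,A\rangle/\sigma^2$, gives
$$\frac{\mathbb E\langle Y,A\rangle}{\sigma^2}-\frac{\mathbb E\|A\|^2}{2\sigma^2}\le\mathbb E\,\mathrm{KL}(P_{Y\mid \mathcal S,W,T}\,\|\,Q).$$
By the chain rule, the right-hand side equals
$$\mathbb E\,\mathrm{KL}(P_{Y\mid T}\|Q)+I(Y;W\mid T)+I(Y;\mathcal S\mid W,T).$$
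The first term is at most $\mathbb E\|VU^{\mathsf T}\|^2/(2\sigma^2)\le CN$, by convexity. The second is at most $M$. The third is at most $LJ$, because the replicas are conditionally independent and each has the same joint law with $(Y,T,W)$ as $(U,V)$. Inserting (3) and dividing by $L$, we get
$$J\ge\frac{1}{2\sigma^2}\mathbb E\big[2\langle VU^{\mathsf T},\Delta\rangle-\|\Delta\|^2\big]-C\Big(cL+\frac{M+N}L\Big).\tag4$$

*Step 4: the main term.* The bracket in (4) equals $\|VU^{\mathsf T}\|^2-\|VU^{\mathsf T}-\Delta\|^2$. Since $VU^{\mathsf T}-\Delta=\bar v\bar u^{\mathsf T}+\delta V\bar u^{\mathsf T}+\bar v\,\delta U^{\mathsf T}$,
$$\mathbb E\|VU^{\mathsf T}-\Delta\|^2=\mathbb E\big[\|V\bar u^{\mathsf T}\|^2+\|\bar vU^{\mathsf T}\|^2-\|\bar v\bar u^{\mathsf T}\|^2\big]+2\,\mathbb E\langle\delta V\bar u^{\mathsf T},\bar v\,\delta U^{\mathsf T}\rangle .$$
The last expectation is bounded in absolute value by $\mathbb E\big[\|\bar u\|\|\bar v\|\|\mathrm{Cov}(V,U\mid Y,T)\|\big]\le K^2\sqrt{cN}$. On the other hand,
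$$2\sigma^2\Omega=\mathbb E\big[\|VU^{\mathsf T}\|^2-\|V\bar u^{\mathsf T}\|^2-\|\bar vU^{\mathsf T}\|^2+\|\bar v\bar u^{\mathsf T}\|^2\big].\tag5$$
So the main term of (4) is at least $\Omega-C\sqrt{cN}$. To conclude, take $L=1+\lceil\sqrt{(M+N)/(1+c)}\,\rceil$ and use $c\le CN$. ∎

### 5.2 The information in a model

We return to the two-class model. The next five lemmas are proved in Section 7. The first three are standard, and the fourth restates results of [15].

**Lemma 1.** Let $\chi,\theta$ be bounded random vectors and $O$ any random variable. Let $T_\tau=\sqrt\tau\,\theta+Z'$. Then
$$\int_0^\infty\mathbb E\|\mathrm{Cov}(\chi,\theta\mid O,T_\tau)\|^2\,d\tau\le\mathbb E\|\chi\|^2 .$$

**Lemma 2.** If $\|\chi\|\le K$, the total variation distance between the laws of $\chi+\sigma Z'$ and $\mathbb E\chi+\sigma Z'$ is at most $C_{K,\sigma}\|\mathrm{Cov}(\chi)\|$.

**Lemma 3.** Let $U$ be uniform on $\mathbb S^{D-1}$, with $D\geq4$, and let $e$ be a unit vector determined by $O$. Then
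$$I(U;O)\ge-\tfrac{D-3}2\log\big(1-\mathbb E\langle e,U\rangle^2\big)-\tfrac12\log D .$$
The same holds with $\mathbb E\|\mathbb E[U\mid O]\|^2$ in place of $\mathbb E\langle e,U\rangle^2$.

**Lemma 4.** Let $T=\sqrt\tau\,U+Z'$ with $\tau/D\to s>0$. Put $q_s=q(\Gamma_s)$ and $h_s=h(q_s/\sigma^2)$, and let $\bar u,\bar v$ be the posterior means given $(Y,T)$. Then $\|\bar u\|^2$ and $\langle\bar u,U\rangle$ tend to $q_s$ in probability. Moreover $\mathbb E\bar v_1^2\to h_s$, $I(V_1;Y,T)\to\mathsf i_v(q_s/\sigma^2)$, and
$$\frac1DI(U,V;Y,T)\to\frac12\log(1+\Gamma_s)+\alpha\,\mathsf i_v(q_s/\sigma^2)+\frac{\alpha}{2\sigma^2}(1-q_s)(1-h_s).\tag6$$

**Lemma 5.** If $\Gamma_0>0$, there is a unit vector $w=w(Y)$ such that $\langle w,U\rangle^2\to q_0:=q(\Gamma_0)$ in probability.

*Proof of the upper bound in Theorem 2.* Let $I(Y;W)\le M=o(D^2)$, and put $M'=M+D\log D$. Fix $s>0$. By Lemma 1, there is $\tau\in[sD,sD+\sqrt{M'}]$ such that $T=\sqrt\tau\,U+Z'$ gives $c\le N/\sqrt{M'}$.

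Let $W^*$ consist of $W$ and of the vectors $\bar u,\bar v$, with each coordinate rounded to precision $1/D$. Then $I(Y;W^*\mid T)=O(M')$, so the error term of Proposition 1 is $o(D)$. By Lemma 4, $\Omega/D$ tends to the last term of (6). Hence
$$I(U,V;W^*,T)\le\frac D2\log(1+\Gamma_s)+N\,\mathsf i_v(q_s/\sigma^2)+o(D).$$
The labels are independent of each other and of $U$, and $W^*$ determines their posterior marginals up to $1/D$. By uniform continuity of the binary entropy,
$$I(V;W^*,T\mid U)\ge\sum_jI(V_j;W^*)\ge N\,\mathsf i_v(q_s/\sigma^2)-o(D).$$
Subtracting the two bounds gives
$$I(U;W^*,T)\le\frac D2\log(1+\Gamma_s)+o(D).\tag7$$
Let $s\to0$. ∎

The matching lower bound is proved in Section 5.4.

### 5.3 Lower bound on the risk

In case (b), the lower bound is the semi-supervised Bayes risk of [15]. Consider case (a), and let $W$ have $M$ bits.

We may replace $\mathcal L$ by $G=\sqrt{\gamma_DD}\,U+Z''$ for any $\gamma_D D\ge n/\sigma^2$, since this only helps the learner. By Lemma 1, we can choose $\gamma_D D\le n/\sigma^2+\sqrt D$ so that $\mathbb E\|\mathrm{Cov}(U\mid W,G)\|^2\to0$.

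Put $\hat u=\mathbb E[U\mid W,G]$. By Lemma 2, given $(W,G)$, the two class-conditional laws of $Y_{\rm new}$ are within expected total variation $o(1)$ of $\mathcal N(\pm\hat u,\sigma^2\mathrm{Id})$. Since $\mathcal R$ is convex, every classifier has risk at least
$$\mathbb E\,\mathcal R(\|\hat u\|^2)-o(1)\ge\mathcal R(\mathbb E\|\hat u\|^2)-o(1).\tag8$$

It remains to bound $\mathbb E\|\hat u\|^2$. Fix $s>0$, take $W^*$ and $T$ as in (7), and let $O=(W^*,T,G)$. From $W^*$ one can estimate $U$ with squared error $1/(1+\Gamma_s)+o(1)$. The capacity bound for the Gaussian channel therefore gives
$$I(U;G\mid W^*,T)\le\frac D2\log\Big(1+\frac\gamma{1+\Gamma_s}\Big)+o(D).$$
Adding (7), we get $I(U;O)\le\frac D2\log(1+\Gamma_s+\gamma)+o(D)$. By Lemma 3,
$$\mathbb E\|U-\mathbb E[U\mid O]\|^2\ge\frac1{1+\Gamma_s+\gamma}-o(1).\tag9$$

Now consider the estimator
$$m=\frac{(1+\Gamma_s)\,\bar u+\sqrt{\gamma/D}\;G}{1+\Gamma_s+\gamma},\tag{10}$$
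and let $g=G/\|G\|$. Lemma 4 and the independence of $Z''$ give, in $L^2$,
$$\langle m,U\rangle\to q(\gamma+\Gamma_s),\qquad\|m\|^2\to q(\gamma+\Gamma_s),\qquad\langle m,g\rangle\to\sqrt{q(\gamma)}.$$
So $m$ attains the bound (9). Up to rounding, it is a function of $O$. By Pythagoras, $m-\mathbb E[U\mid O]\to0$ in $L^2$, and consequently $\hat u-\mathbb E[m\mid W,G]\to0$ in $L^2$.

Let $e$ be the unit vector along the component of $m$ orthogonal to $g$. We have shown that
$$\mathbb E\|\hat u\|^2=q(\gamma)+\big(q(\gamma+\Gamma_s)-q(\gamma)\big)\,\mathbb E\|\mathbb E[e\mid W,G]\|^2+o(1).$$
The law of $(\bar u,G)$ is rotation invariant. Given $G$, the vector $e$ is thus uniform on the unit sphere of $g^\perp$, and $W$ carries at most $M\log2$ nats about it. Lemma 3, applied conditionally on $G$, yields
$$\mathbb E\|\mathbb E[e\mid W,G]\|^2\le1-4^{-r}+o(1).$$
Insert this in (8) and let $s\to0$. ∎

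### 5.4 Upper bound on the risk

For a unit vector $u$, the classifier $\operatorname{sign}\langle u,Y_{\rm new}\rangle$ has risk $1-\Phi(\langle u,U\rangle/\sigma)$.

*Case (a).* If $r=0$ or $\Gamma_0=0$, take $u=g$, the normalized statistic of the labeled data. Otherwise, for $t\in(0,q_0)$ define
$$\rho(t)=\frac{1-t/q_0}{1-t\,q(\gamma)},$$
which decreases from $1$ to $0$. Fix $t$ with $\rho(t)>4^{-r}$, and define $r'$ by $4^{-r'}=1-t/q_0$.

The two stages share $\lceil2^{r'D}\rceil$ independent uniform unit vectors, each with an independent uniform tag of $M$ bits. The first stage finds the codeword $b$ closest to the vector $w$ of Lemma 5 and stores its tag.

For fixed $x\in(0,1)$, a spherical cap $\{\langle\cdot,w\rangle\ge x\}$ has measure $(1-x^2)^{D/2+o(D)}$. Hence $\langle b,w\rangle^2\to t/q_0$. The component of $b$ orthogonal to $w$ has a uniform direction given $(w,U)$. Therefore $\langle b,U\rangle^2\to t$ and $\langle b,g\rangle^2\to t\,q(\gamma)$ in probability.

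The expected number of other codewords $b'$ with the same tag and with $\langle b',g\rangle^2\ge t\,q(\gamma)-\varepsilon$ is at most
$$2^{r'D-M}\,\big(1-t\,q(\gamma)+\varepsilon\big)^{D/2+o(D)}.$$
For small $\varepsilon$ this tends to zero, because $\rho(t)>4^{-r}$. So the second stage recovers $b$ with probability tending to one. It changes the sign if necessary to make $\langle b,g\rangle>0$, after which $\langle b,U\rangle\to\sqrt t$.

It then forms (10), with $\sqrt t\,b$ in place of $\bar u$ and $t/(1-t)$ in place of $\Gamma_s$. The resulting direction has positive correlation with $U$, whose square tends to
$$q\Big(\gamma+\frac t{1-t}\Big)=\rho(t)\,q(\gamma)+(1-\rho(t))\,q(\gamma+\Gamma_0).$$
Letting $\rho(t)\downarrow4^{-r}$ proves (a).

The index of $b$ takes $O(D)$ bits. For a suitable fixed codebook, Lemma 3 shows that it carries at least $-\frac D2\log(1-t)-o(D)$ nats about $U$. Letting $t\uparrow q_0$ completes the proof of Theorem 2.

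*Case (b).* With shared randomness, the output of a channel with mutual information $I$ bits can be simulated exactly from a message of expected length at most $I+\log_2(I+1)+5$ [16]. For the channel $Y\mapsto Y+\varepsilon Z'$, we have $I=O_\varepsilon(D^2)$. By Markov's inequality, the message fits in $M$ bits with probability tending to one. The second stage then holds unlabeled data with noise variance $\sigma^2+\varepsilon^2$. Apply Lemma 4 to these data with $s=\gamma$, take $u=\bar u/\|\bar u\|$, and let $\varepsilon\to0$. ∎

## 6 Conclusion

The value of unlabeled data in a Gaussian mixture has two parts. The first is what the data reveal on their own. It is equivalent to a fixed number of labeled points, and a model of linear size captures it to any accuracy. The second comes from revisiting the unlabeled points once labels are known. No model much smaller than the dataset retains it, however the model is trained. Below the BBP transition, only the second part exists.

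Theorem 1 leaves open the exact risk when $M$ is proportional to $D^2$, where it passes from the two-stage value to the semi-supervised one. It would also be interesting to extend Proposition 1 to a number of classes that grows with the dimension.

## 7 Supplementary material

### 7.1 Gaussian channel

*Proof of Lemma 1.* This is the usual stochastic localization argument [10, 11]. Realize $\sqrt\tau\,T_\tau$ as $\tau\theta+B_\tau$, with $B$ a Brownian motion. The current value of this process is sufficient for its past. By the filtering equation, the martingale $\mathbb E[\chi\mid O,T_\tau]$ has differential $\mathrm{Cov}(\chi,\theta\mid O,T_\tau)\,d\tilde B_\tau$, where $\tilde B$ is the innovation Brownian motion. Its second moment is at most $\mathbb E\|\chi\|^2$, so the claim follows from the Itô isometry. ∎

*Proof of Lemma 2.* Let $\chi'$ be an independent copy of $\chi$, and put $y=\langle\chi-\mathbb E\chi,\chi'-\mathbb E\chi\rangle/\sigma^2$. The chi-square divergence of the first law from the second is $\mathbb Ee^y-1$. We have $\mathbb Ey=0$, $\mathbb Ey^2=\|\mathrm{Cov}(\chi)\|^2/\sigma^4$ and $|y|\le4K^2/\sigma^2$. The divergence is therefore at most $C\|\mathrm{Cov}(\chi)\|^2$. Its square root bounds the total variation distance. ∎

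*Proof of Lemma 3.* For a fixed unit vector $e$, the variable $\langle e,U\rangle$ has density $\kappa_D(1-x^2)^{(D-3)/2}$ on $[-1,1]$, with $2\kappa_D\le\sqrt D$. Apply the Donsker–Varadhan inequality to the posterior given $O$, with test function $-\frac{D-3}2\log(1-\langle e,\cdot\rangle^2)$. Its exponential has prior mean $2\kappa_D$. Averaging over $O$ and using Jensen's inequality gives the first claim. For the second, take $e$ along $\mathbb E[U\mid O]$, so that $\mathbb E[\langle e,U\rangle^2\mid O]\ge\|\mathbb E[U\mid O]\|^2$. ∎

### 7.2 Convergence of the mutual information

*Proof of Lemma 4.* Consider the model of [15] with about $\alpha D$ unlabeled points and $s\sigma^2D$ labeled points. In our notation, its potential is
$$f_s(q)=\alpha\,\mathsf i_v(q/\sigma^2)+\tfrac12(\alpha/\sigma^2+s)(1-q)-\tfrac12\big(q+\log(1-q)\big).$$
At $q=q(\Gamma)$ we have $f_s'(q)=\frac12(\Gamma-s-\varphi(\Gamma))$. So $q_s$ is the unique minimizer of $f_s$, for every $s\geq0$. By (1), $f_s(q_s)$ equals the right-hand side of (6).

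For $s>0$, Theorems 2 and 3 and Lemma 1 of [15] state the following.

- The mutual information divided by $D$ tends to $\min f_s$. (It is printed there with the factor $1/N$. The fully labeled case shows that $1/D$ is meant.)
- The overlaps $\|\bar u\|^2$ and $\langle\bar u,U\rangle$ tend to $q_s$.
- Given $V_{\rm new}=\pm1$, the posterior log-odds of $V_{\rm new}$ converge in law to $\mathcal N(\pm2q_s/\sigma^2,4q_s/\sigma^2)$.

Treating $Y_1$ as the new point, the last statement gives the limits of $\mathbb E\bar v_1^2$ and $I(V_1;Y,T)$.

In [15] the two sample sizes are binomial. The two informations, $\mathbb E\|\bar u\|^2$ and $\mathbb E\bar v_1^2$ all increase when data are added, and their limits are continuous in $(\alpha,s)$. Sandwiching our data between two instances of that model transfers these limits. For nested datasets, the squared $L^2$ distance between the posterior means is the difference of the values of $\mathbb E\|\bar u\|^2$. This transfers the convergence in probability. ∎

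*Proof of Lemma 5.* The side information $T$ adds at most $\tau/2$ to the mutual information. Letting $s\to0$ in (6) therefore gives $I(U,V;Y)/D\to\min f_0$. Both sides are concave in $\lambda=\sigma^{-2}$. Since the minimizer is unique, the limit is differentiable in $\lambda$, with derivative $\frac\alpha2(1-q_0h_0)$, where $h_0=h(q_0/\sigma^2)$. By the I-MMSE relation [14], the matrix $\Theta=\mathbb E[VU^{\mathsf T}\mid Y]$ satisfies
$$\mathbb E\|\Theta\|^2/N\to q_0h_0 .$$
Let $w$ be a leading right singular vector of $\Theta$.

Fix $s>0$. By Lemma 1, choose $\tau\in[sD,sD+\sqrt D]$ with $c=o(N)$. Then $\mathbb E[VU^{\mathsf T}\mid Y,T]$ is within $o(\sqrt N)$ of $\bar v\bar u^{\mathsf T}$ in $L^2$. Pythagoras and Lemma 4 give
$$\mathbb E\|\Theta-\bar v\bar u^{\mathsf T}\|^2/N\to q_sh_s-q_0h_0.\tag{11}$$

We also need $\|\bar v\|^2/N$ to stay away from zero. Choose $\varepsilon>0$ with $(1-\varepsilon)\alpha>\sigma^4$. Classify the first $\varepsilon N$ points with the posterior mean computed from $T$ and the remaining points. Let $x\in\{0,\pm1\}^N$ be the vector of these guesses, padded with zeros. By Lemma 4 and the law of large numbers, $\langle x,V\rangle/N$ converges in $L^1$ to a constant that is at least some $a>0$ independent of $s$. The same holds for its conditional expectation $\langle x,\bar v\rangle/N$. Hence $\|\bar v\|^2\ge a^2N/2$ with probability tending to one.

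The nonzero singular value of $\bar v\bar u^{\mathsf T}/\sqrt N$ is thus bounded below uniformly in $s$, while the limit in (11) vanishes as $s\to0$. By the standard perturbation bound for singular vectors, $w$ approaches $\pm\bar u/\|\bar u\|$ in probability as $D\to\infty$ and then $s\to0$. Since $\langle\bar u,U\rangle^2/\|\bar u\|^2\to q_s$, the lemma follows. ∎

### 7.3 General mixtures: proof of Theorem 3

Let $\theta_1,\dots,\theta_{D+N}$ be the rows of $X$ and $V$. Let $\xi_l$ be the posterior law of $\theta_l$ given $(Y,T)$, rounded to a precision that tends to zero. Since $M\gg D$, the precision can be chosen so that $\xi=(\xi_l)_l$ has at most $M$ bits.

*Step 1: choice of $\tau$.* Let $O^{\rm r}$ be $(Y,T)$ without the last row of $Y$ and the corresponding component of $T$. Define $O^{\rm c}$ in the same way for the last column. Put $\bar u'=\mathbb E[U\mid O^{\rm r}]$ and $\bar v'=\mathbb E[V\mid O^{\rm c}]$. We claim that each of
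$$\frac cD,\qquad\frac{\mathbb E\|\mathrm{Cov}(V\mid O^{\rm c})\|^2}{D^2},\qquad\mathbb E\|\bar u-\bar u'\|^2,\qquad\frac{\mathbb E\|\bar v-\bar v'\|^2}D\tag{12}$$
has integral $O(1)$ over $\tau\in[0,\infty)$.

For the first two, this is Lemma 1. For the third, let $\psi(\tau)=\mathbb E\|U-\bar u'\|^2$, which is bounded and nonincreasing. Given $V_N$, the row $Y_N$ can be simulated from $\sqrt C\,U+Z'$, for a constant $C$. Hence $\mathbb E\|\bar u-\bar u'\|^2\le\psi(\tau)-\psi(\tau+C)$, whose integral is at most $C\psi(0)$. The fourth is symmetric.

We fix $\tau\le\sqrt M$ at which all four quantities are $O(M^{-1/2})$. The error term of Proposition 1 is then $o(D)$.

*Step 2: the mutual information.* We show that
$$I(U,V;Y,T)\le\sum_lI(\theta_l;Y,T)+\Omega+o(D).\tag{13}$$
Let $J_D(n',d,\lambda)$ be the mutual information of the model with $n'$ rows, $d$ columns, signal $VX^{\mathsf T}/\sqrt D$, noise variance $1/\lambda$, and the same side information on each row of $X$ and $V$.

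Without side information, $J_D(\lfloor aD\rfloor,D,\lambda)/D$ has a limit $\mathcal I(a,\lambda)$ for all $a,\lambda>0$ [5, 17, 20]. We use only the existence of this limit. The side information contributes $O(\tau)=o(D)$, and $J_D/D$ is locally Lipschitz in $(n'/D,d/D,\lambda)$, uniformly in $D$. Therefore
$$J_D(\lfloor aD\rfloor,\lfloor bD\rfloor,\lambda)/D\to\mathcal J(a,b,\lambda):=b\,\mathcal I(a/b,b\lambda),$$
and $\mathcal I$ is differentiable almost everywhere. Assume it is differentiable at $(\alpha,\lambda)$, where $\lambda=\sigma^{-2}$. Since $\mathcal J(ta,tb,\lambda/t)=t\,\mathcal J(a,b,\lambda)$, at the point $(\alpha,1,\lambda)$ we have
$$\mathcal J=\alpha\,\partial_a\mathcal J+\partial_b\mathcal J-\lambda\,\partial_\lambda\mathcal J .$$

The function $J_D$ is concave in $\lambda$ by the I-MMSE relation. It is also concave in $n'$ and in $d$: up to a constant, an increment is the conditional entropy of a new row or column given the previous ones, which decreases by exchangeability. So its increments and its derivative converge to the partial derivatives of $\mathcal J$. Writing $\delta^{\rm r}$ and $\delta^{\rm c}$ for the increments due to the last row and the last column, we obtain
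$$I(U,V;Y,T)=N\delta^{\rm r}+D\delta^{\rm c}-\frac\lambda2\,\mathbb E\big\|VU^{\mathsf T}-\mathbb E[VU^{\mathsf T}\mid Y,T]\big\|^2+o(D).\tag{14}$$

Since $V_N$ is independent of $O^{\rm r}$, the chain rule and the Gaussian capacity bound give
$$\delta^{\rm r}=I(V_N;Y,T)+I(U;Y_N\mid V_N,O^{\rm r})\le I(V_N;Y,T)+\frac\lambda2\,\mathbb E\|(U-\bar u')V_N\|^2 .$$
In the last term $V_N$ is independent of $(U,\bar u')$. Use (12) and the law of large numbers for $V^{\mathsf T}V$, and argue symmetrically for columns. This yields
$$N\delta^{\rm r}\le\sum_jI(V_j;Y,T)+\frac\lambda2\,\mathbb E\big[\|VU^{\mathsf T}\|^2-\|V\bar u^{\mathsf T}\|^2\big]+o(D),$$
$$D\delta^{\rm c}\le\sum_iI(X_i;Y,T)+\frac\lambda2\,\mathbb E\big[\|VU^{\mathsf T}\|^2-\|\bar vU^{\mathsf T}\|^2\big]+o(D).$$
Since $c=o(D)$, the expectation in (14) is $\mathbb E[\|VU^{\mathsf T}\|^2-\|\bar v\bar u^{\mathsf T}\|^2]+o(D)$. Comparing with (5) proves (13).

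*Step 3: the marginals are sufficient.* Let $O=(W,\xi,T)$. Apply Proposition 1 to $(W,\xi)$ and add (13). The terms $\Omega$ cancel. Using the uniform continuity of entropy for the rounding, we get, uniformly in $W$,
$$I(U,V;O)\le\sum_lI(\theta_l;\xi_l)+o(D).\tag{15}$$
The rows are independent, so the sum is at most $I(U,V;\xi)$. Hence $I(U,V;W,T\mid\xi)=o(D)$.

*Step 4: adding the labeled data.* Define
$$E(\gamma)=\mathbb E\|U-\mathbb E[U\mid O,G]\|^2,\qquad E^*(\gamma)=\frac1D\sum_i\mathbb E\|X_i-\mathbb E[X_i\mid\xi_i,G_i]\|^2,$$
$$F(\gamma)=I(U;O,G)-\sum_iI(X_i;\xi_i,G_i).$$
Then $E\le E^*$, and $F\ge0$ by independence of the rows. Subtracting $I(V;O\mid U)\ge\sum_jI(V_j;\xi_{D+j})$ from (15) gives $F(0)=o(D)$. By the I-MMSE relation, $F'=-\frac D2(E^*-E)$, so
$$\int_0^\infty(E^*-E)\,d\gamma=o(1).$$
The function $E$ is nonincreasing, and $E^*$ is Lipschitz uniformly in $D$ because $X_i$ is bounded. A gap $\varepsilon$ at one value of $\gamma$ would therefore contribute at least a constant times $\varepsilon^2$ to the integral. Thus $E(\gamma)=E^*(\gamma)-o(1)$ for every $\gamma$. No $W$ has error below $E^*(\gamma)-o(1)$, and $W=\xi$ has error at most $E^*(\gamma)$.

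*Step 5: the value of $E^*$.* The unrounded marginal is sufficient for $X_D$, and the error in a Gaussian channel is continuous in the prior. By exchangeability, $E^*(\gamma)$ is thus, up to $o(1)$, the minimal error for estimating $X_D$ from $(Y,T,G_D)$.

Given $O^{\rm c}$ and $X_D=x$, the last column of $Y$ is $Vx/\sqrt D+\sigma Z'$. By Lemma 2 and (12), replacing it with $\bar v'x/\sqrt D+\sigma Z'$ changes the joint law by $o(1)$ in total variation. After this replacement, $X_D$ is observed through a Gaussian channel with matrix
$$S=\Big(\gamma+\frac\tau D\Big)\mathrm{Id}_k+\frac{\bar v'^{\mathsf T}\bar v'}{\sigma^2D}.$$
Finally, $\tau/D\to0$, the function $\mathsf{mmse}$ is continuous, and (12) lets us replace $\bar v'$ by $\bar v$. This gives the formula of Theorem 3. ∎
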